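# Hidden Convexity and Approximation Thresholds of Joint Batch Size and Power Allocation for Vertical Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated edge learning (VFEEL) with integrated sensing, communication, and computation (ISCC), each device pays for all three activities from one energy budget. Cao *et al.* formulated the joint design of batch sizes, sensing powers, transmission powers, and denoising factors as a non-convex mixed-integer program, and treated it by alternating optimization. We study how well this program can be solved when every batch has at least $m$ samples. First, we show that it is equivalent to a convex program if batch sizes may be real. Then, for integer batch sizes and arbitrarily many devices and rounds, we prove that it is NP-hard to approximate within any constant factor below

$$\rho_m=1+\frac{m^2}{\big(m^{3/2}+(m+1)^{3/2}\big)^2}.$$

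This threshold is exact for every $m\ge 11$. For each fixed $\epsilon>0$, a deterministic algorithm attains $\rho_m+\epsilon$ in time polynomial in the input length and the largest admissible batch size. For $m\le10$, which includes the original program ($m=1$, $\rho_1\approx1.068$), it attains $9/8+\epsilon$. Finally, we construct networks of $K$ devices on which alternating optimization from equal transmission powers loses a factor $\Omega(\sqrt K)$ when both subproblems are solved exactly.

## I. Introduction

Edge perception networks observe a target from several positions, so different devices hold different features of the same sample. VFEEL trains a model on such data by adding the local embeddings at an edge server. Over-the-air computation (AirComp) performs this addition in the wireless channel.

Cao *et al.* [1] derived a design objective for this system from a convergence analysis. They minimized it over all training rounds under latency, peak power, and energy constraints, by alternating between two groups of variables. Their method has no guarantee relative to the global optimum. This leaves open how much a better algorithm could gain, and where efficient algorithms must stop.

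### A. Related Work

Several AirComp power control problems without batch sizes can be solved globally. The static problem has a threshold solution [2], [3]. Under ergodic fading, a time-sharing argument gives strong duality [2]. Under a sum-power constraint, a change of variables gives a convex program [4]. These are the closest precedents for our convexity result, and our elimination of the denoising factor follows this line of work.

For learning over finitely many rounds, alternating optimization was used in [5]. It was also applied to the per-round batch size and resource design of horizontal ISCC learning [6]. More recent work treats power control in a signal-level ISCC model [7] and per-round view selection in VFEEL [8]. We know of no earlier approximation guarantee or hardness result for the multi-round program of [1].

Our lower bound starts from a theorem of Guruswami and Lee on rainbow-colorable hypergraphs [9]. Our algorithm uses the pipage rounding of Ageev and Sviridenko [10], and partial enumeration of the kind used for knapsack problems [11].

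### B. Contribution

We take the program of [1] as stated, including its advance knowledge of the channels. Our results concern this program and do not rely on the convergence theorem that motivates it.

- **Hidden Convexity:** After the denoising factor is optimized out, the cost of a round is jointly convex in its batch size and its sensing and transmission allowances. Integrality is therefore the only obstacle to global optimization.
- **Lower Bound:** For every minimum batch size $m\ge1$, any constant approximation ratio below $\rho_m$ is NP-hard to achieve.
- **Matching Algorithm:** We attain $\rho_m+\epsilon$ for $m\ge11$ and $9/8+\epsilon$ for $m\le10$, in time polynomial in the input length and the batch size limits.
- **Limit of Alternating Optimization:** With exact subproblem solutions and equal initial transmission powers, the alternating scheme can be worse than optimal by $\Omega(\sqrt K)$.

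## II. System Model

There are $K$ devices and $T$ rounds. In round $t$, every device senses $b_t$ samples. Device $k$ has sensing power $p^{\rm s}_{kt}$, transmission power scaling factor $p_{kt}$, and channel magnitude $h_{kt}$. The server applies the denoising factor $\eta_t$.

### A. Cost of a Round

Put $e_{kt}=b_tp^{\rm s}_{kt}$, $v_t=1/\eta_t$, and $u_{kt}=h_{kt}\sqrt{p_{kt}v_t}$. The objective of [1] is a constant multiple of the sum over rounds of

$$\Phi(b,e,u,v)=\frac1b\Big[\sum_kD_k(u_k)+\sigma^2v\Big]+\delta\sum_k\frac{u_k^2}{e_k},\qquad D_k(u)=(1-u)^2+\gamma_ku^2.\tag{1}$$

In the notation of [1], $\gamma_k=G_2^2\delta_{k,s}^2$ measures clutter, $\delta=G_2^2\delta_s^2$ measures sensing noise, and $\sigma^2=\sigma_z^2$ is the channel noise power. We allow $v=0$. When $e_k=0$, we read $u_k^2/e_k$ as $0$ if $u_k=0$ and as $\infty$ otherwise.

### B. Network Resource Constraints

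Latency increases with the batch size, so the deadlines amount to $b_t\le B_t$. Any integers $B_t\ge1$ arise from suitable deadlines. With the slot duration as the time unit, the peak power and energy constraints are

$$0\le e_{kt}\le P_kb_t,\qquad 0\le p_{kt}\le dP_kb_t,\tag{2}$$

$$\sum_t\big(\tau_{kt}e_{kt}+c_kb_t+p_{kt}\big)\le E_k.\tag{3}$$

Here $d$ is the embedding dimension, $\tau_{kt}$ is the sensing time per sample, and $c_k$ is the computation energy per sample.

### C. Problem Formulation

For a fixed integer $m\ge1$, consider

$$(\mathrm P_m):\quad\min\ \sum_t\Phi(b_t,e_t,u_t,v_t)\quad\text{s.t. (2), (3), and } b_t\in\{m,\dots,B_t\}.$$

The case $m=1$ is problem (P1) of [1]. If some optimal solution of (P1) has all batch sizes at least $m$, the two problems have the same value. The optimized batch size reported in [1] is about 150.

We consider feasible instances and write OPT for the optimal value. All data are positive rationals, except that $\gamma_k$ may be zero. The numbers $K$ and $T$ are part of the input. The limits $B_t$ are written in unary, so a polynomial running time may depend polynomially on them.

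## III. Convexity Analysis

A device may always transmit below its allotted power. We therefore treat $r=(e,p)$ as a vector of allowances and define

$$V_t(b,r)=\min\big\{\Phi(b,e,u,v):\ v\ge0,\ 0\le u_k\le h_{kt}\sqrt{p_kv}\big\}.$$

Problem $(\mathrm P_m)$ is equivalent to minimizing $\sum_tV_t(b_t,r_t)$ under the same constraints. For a given $v$, the best gains are

$$u_k=\min\Big\{h_{kt}\sqrt{p_kv},\ \frac{e_k}{(1+\gamma_k)e_k+\delta b}\Big\}.\tag{4}$$

Let $\varphi_k=\delta/(P_k+\delta)$, which is the minimum of $(1-u)^2+\delta u^2/P_k$. Under (2), these gains and $V_t$ satisfy

$$u_k\le\min\Big\{\frac1{1+\gamma_k},\frac{P_k}{P_k+\delta}\Big\},\qquad \frac1b\sum_k\varphi_k\le V_t(b,r)\le\frac Kb.\tag{5}$$

**Theorem 1 (Hidden Convexity).** The function $V_t$ is continuous and jointly convex on $\{b>0,\ r\ge0\}$.

*Proof:* See Appendix A. ∎

**Corollary 1.** With real batch sizes, $(\mathrm P_m)$ is equivalent to a convex program with linear constraints. Rounding its solution down gives a feasible integer solution of cost at most $(1+1/m)^2\,\mathrm{OPT}$.

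*Proof:* The first claim follows from Theorem 1. For the second, multiply $b_t$ and $r_t$ by $\theta=\lfloor b_t\rfloor/b_t\ge m/(m+1)$, divide $v_t$ by $\theta$, and keep $u_t$. The constraints still hold, and (1) grows by a factor of at most $\theta^{-2}$. ∎

**Remark 1.** Theorem 1 needs no time sharing. It applies to a single round, any channel realization, and any noise level.

## IV. Joint Batch Size and Power Allocation with Integer Batches

### A. Lower Bound

For an integer $n\ge1$ and $x\in(0,1)$, write $\kappa=n/(n+1)$ and $o=x/(1-x)$. Define

$$\Gamma_n(x)=\frac{\frac{1-x}{n^2}+\frac{x}{(n+1)(n+x)}}{\frac{1-x}{n^2}+\frac{x}{(n+1)^2}}=1+\frac{\kappa^2(1-\kappa)\,o}{(\kappa+o)(1+\kappa^2o)}.\tag{6}$$

We have $(\kappa+o)(1+\kappa^2o)\ge o(1+\kappa^{3/2})^2$, with equality at $o=\kappa^{-1/2}$. Hence $\max_x\Gamma_n(x)=\rho_n$.

**Theorem 2 (Inapproximability).** For every $m\ge1$ and every constant $\rho<\rho_m$, it is NP-hard to approximate $(\mathrm P_m)$ within the factor $\rho$. This holds even when all $B_t=m+1$.

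*Proof:* See Appendix B. ∎

**Remark 2.** When channel noise dominates, a round costs about $\sigma^2/(b_t\eta_t)$. After normalization, the peak constraint gives $\eta_t\le b_t$. Suppose a fraction $x$ of the rounds can receive an extra sample. Raising their $\eta_t$ to $m+1$ requires these rounds to load all the batteries evenly, and such a selection is hard to find. Without it, one can only ensure $\eta_t=m+x$. The ratio of the two costs is $\Gamma_m(x)$.

### B. Relaxation and Power Averaging

Fix an integer $N$ and an interval of allowed integer batch sizes for each round. Let each round choose a distribution on its allowed sizes, with one vector $r$ satisfying (2) for each size. The relaxation is

$$\begin{aligned}(\mathrm R):\quad\min\ &\sum_t\mathbb E\,V_t(b_t,r_t)\\ \text{s.t. }&\sum_t\mathbb E\,b_t\le N,\qquad c_kN+\sum_t\mathbb E[\tau_{kt}e_{kt}+p_{kt}]\le E_k\quad\forall k.\end{aligned}$$

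Take the probabilities $\omega_{tb}$ and the products $\omega_{tb}r_{tb}$ as variables. The constraints are then linear and the objective is a sum of perspectives of convex functions, so (R) is convex.

**Lemma 1 (Adjacent Batch Sizes).** Suppose a round has $\mathbb E\,b=n+x$, where $n$ is an integer and $0\le x<1$. Its distribution can be replaced by one on $\{n,n+1\}$ with the same $\mathbb E\,b$, the same $\mathbb E\,r$, and no larger expected cost, while preserving (2).

*Proof:* See Appendix C. ∎

The next lemma makes both choices of batch size affordable with the *mean* transmission energy. Define

$$R_n=\begin{cases}9/8,&n\le10,\\ \rho_n,&n\ge11.\end{cases}$$

This sequence is non-increasing, since $\rho_{11}<9/8$ and $(\rho_n-1)^{-1/2}=\sqrt n+(n+1)^{3/2}/n$ increases for $n\ge2$.

**Lemma 2 (Power Averaging).** Let $j\in\{0,1\}$ equal $1$ with probability $x\in(0,1)$, and let $b_j=n+j$ with $n\ge1$. There are explicit maps $v\mapsto v'$ and $u\mapsto u'$ on nonnegative pairs with the following properties.

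(a) $\mathbb E[v'_j/b_j]\le R_n\,\mathbb E[v_j/b_j]$.

(b) Both entries of $u'$ are at most $\mathbb E\,u_j$. For every $\xi\ge\max\{u_0,u_1\}$,
$$\mathbb E[(\xi-u'_j)^2/b_j]\le R_n\,\mathbb E[(\xi-u_j)^2/b_j].$$

(c) If $u_j^2\le q_jv_j$ and $0\le q_j\le\Lambda b_j$ for both $j$, then $(u'_j)^2\le v'_j\min\{\mathbb E\,q,\Lambda b_j\}$ for both $j$.

*Proof:* See Appendix D. ∎

**Remark 3.** The pair $v'$ does not depend on $u$, $q$, or $\Lambda$. One pair of denoising factors thus serves all devices, which is why the ratio is independent of $K$.

### C. Overall Algorithm

Fix a rational $\epsilon\in(0,1)$ and let $M=\lceil\epsilon^{-3}\rceil$. A bar denotes the mean over the two states of a round.

---

**Algorithm 1 for Solving Problem $(\mathrm P_m)$**

For every integer $N\le\sum_tB_t$, every set $\mathcal G$ of $\min\{M,T\}$ rounds, and every choice of their batch sizes:

1. Let $\beta$ be the largest chosen size. Fix the sizes in $\mathcal G$ and allow $\{\beta,\dots,B_t\}$ elsewhere. Solve (R), skipping this choice if it is infeasible.
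2. Apply Lemma 1 to obtain $n_t$ and $x_t$. Compute the minimizers $(u,v)$ in the definition of $V_t$ for each state.
3. If $x_t>0$, replace these by the pairs $(u',v')$ of Lemma 2. Otherwise keep them. Set $p'=(u')^2/(h^2v')$, with $p'=0$ if $v'=0$.
4. Put $A_k=\sum_t\tau_{kt}\bar e_{kt}$. Call round $t$ *heavy* for device $k$ if $\tau_{kt}\bar e_{kt}>\epsilon^2A_k$, and *light* otherwise. At batch size $b$, set $e'_{kt}=\min\{\bar e_{kt},P_kb\}$ if it is heavy, and $e'_{kt}=\bar e_{kt}\,b/\bar b_t$ if it is light.
5. Select one state per round by pipage rounding of the potential (11) in Appendix E.
6. If the sensing energy of device $k$ exceeds $A_k$, scale all its sensing allowances down by a common factor to meet $A_k$.

Return the best solution found.

---

**Theorem 3 (Achievability).** For fixed $\epsilon$, Algorithm 1 runs in deterministic polynomial time. It returns a feasible solution of $(\mathrm P_m)$ with cost at most $(R_m+O(\epsilon))\,\mathrm{OPT}$, where the implied constant is absolute.

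*Proof:* See Appendix E. ∎

**Corollary 2 (Exact Threshold).** Assume $\mathrm P\ne\mathrm{NP}$. The infimum of the polynomial-time approximation ratios of $(\mathrm P_m)$ equals $\rho_m$ for every $m\ge11$. For $m\le10$, it lies in $[\rho_m,9/8]$.

## V. Performance Comparison

The table evaluates the proved ratios, omitting $\epsilon$.

| Minimum batch size $m$ | Corollary 1 | Algorithm 1 | NP-hard below |
|---|---|---|---|
| 1 | 4 | 1.125 | 1.06823 |
| 11 | 1.19008 | 1.01986 | 1.01986 |
| 50 | 1.04040 | 1.00485 | 1.00485 |
| 150 | 1.01338 | 1.00165 | 1.00165 |

The enumeration in Algorithm 1 is expensive, and its purpose is to locate the threshold. For large batches, the single convex program of Corollary 1 is already close to optimal.

For comparison, Algorithm 2 of [1] starts from given transmission powers and denoising factors and repeats two steps. Step A optimizes the batch sizes and sensing powers. Step B optimizes the transmission powers and denoising factors. We consider the version in which both steps are solved exactly.

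**Proposition 1.** For infinitely many $K$, there is an instance of $(\mathrm P_1)$ with $T=1$ and equal energy budgets that has the following property. Start from any positive denoising factor and any common positive transmission power using at most 99% of the budget. Then every iterate of the alternating scheme costs at least $(\sqrt K/3300)\,\mathrm{OPT}$.

*Proof:* See Appendix F. ∎

**Remark 4.** The loss comes from the shared battery. In this instance, Step A spends all energy not reserved for transmission. Once Step B releases transmission energy, no later step can recover it.

## VI. Conclusion

This paper studied the limits of resource allocation for ISCC-enabled VFEEL as formulated in [1]. The program has a convex reformulation for real batch sizes, although alternating optimization can lose an unbounded factor. For integer batches of at least $m\ge11$ samples, its approximation threshold is exactly $\rho_m$ unless $\mathrm P=\mathrm{NP}$. We have not determined the threshold for $m\le10$. In particular, for $m=1$ it lies between $1.068$ and $1.125$.

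## Appendix

### A. Proof of Theorem 1

We omit $t$. After substituting (4), the cost is continuous in $(b,r,v)$. The minimization can be restricted to $\sigma^2v\le K$, so $V$ is continuous. It therefore suffices to prove convexity for $e,p>0$.

Write $v=s^2$. Then $V$ is the value of the convex quadratic program

$$\min_{u\ge0,\ \tilde u,\ s}\ \frac{\sum_kD_k(u_k)+\sigma^2s^2}{b}+\delta\sum_k\frac{\tilde u_k^2}{e_k}\quad\text{s.t. }u_k\le\tilde u_k,\quad u_k\le h_k\sqrt{p_k}\,s.$$

Its constraints are linear, so strong duality holds. Give the two families of constraints the multipliers $2a_k$ and $2\mu_k/\sqrt b$, where $a_k,\mu_k\ge0$. For $\ell\ge0$,

$$\min_{u\ge0}\Big[\frac{D_k(u)}b+2\ell u\Big]=\frac1b\Big[1-\frac{(1-\ell b)_+^2}{1+\gamma_k}\Big].$$

Minimizing the Lagrangian also over $\tilde u$ and $s$ gives

$$V=\sup_{a,\mu\ge0}\Big\{\sum_k\frac{\gamma_k/b+\psi_k(b)}{1+\gamma_k}-\sum_k\frac{a_k^2e_k}{\delta}-\frac1{\sigma^2}\Big(\sum_k\mu_kh_k\sqrt{p_k}\Big)^2\Big\},$$

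where $\psi_k(b)=\big[1-(1-a_kb-\mu_k\sqrt b)_+^2\big]/b$.

On the interval where $a_kb+\mu_k\sqrt b\le1$,

$$\psi_k(b)=2a_k-\mu_k^2-a_k^2b+2\mu_kb^{-1/2}-2a_k\mu_kb^{1/2},$$

which is convex. Beyond this interval, $\psi_k(b)=1/b$ is also convex. Since $\psi_k$ is continuously differentiable, it is convex on $(0,\infty)$.

Finally, $(\sum_k\mu_kh_k\sqrt{p_k})^2$ is concave, being a nonnegative combination of the functions $\sqrt{p_kp_l}$. Thus $V$ is a supremum of jointly convex functions. ∎

### B. Proof of Theorem 2

We use the following result.

**Theorem (Guruswami and Lee [9]).** Fix $\epsilon>0$ and integers $Q,\ell\ge2$. Given a $Q\ell$-uniform hypergraph, it is NP-hard to distinguish between these cases:

- *Yes:* The vertices have an $\ell$-coloring in which every edge contains at least $Q-1$ vertices of each color.
- *No:* Every set containing at least an $\epsilon$ fraction of the vertices contains an edge.

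Fix a rational $x=a/\ell\in(0,1)$ and $0<\epsilon<x$. Take $\ell$ disjoint copies of the hypergraph, with $T$ vertices in total. The No property is preserved. In the Yes case, select the colors $i+1,\dots,i+a$ modulo $\ell$ in copy $i$. The selected set $S$ has size $xT$, and every edge $f$ satisfies

$$|S\cap f|\le Q\ell-(\ell-a)(Q-1)\le xQ\ell+\ell.$$

*1) Construction:* The rounds are the vertices. Put $N=(m+x)T$, which is an integer. Set $B_t=m+1$, $d=P_k=1$, and $\tau_{kt}=1/N$. There are two kinds of devices.

- Device $0$ has $h_{0t}=1$, $c_0=N+2$, and $E_0=(N+2)N+N+1$.
- Each edge $f$ gives a device with $h_{ft}=1$ for $t\in f$ and $h_{ft}=N$ otherwise. It has $c_f=1/N$ and $E_f=Q\ell(m+x+3/Q)$.

With $K$ the number of devices, set

$$\sigma^2=\frac{\epsilon^2}{(m+1)T},\qquad \delta=\gamma_k=\frac{\epsilon\sigma^2}{K(m+1)^2}.$$

*2) Yes case:* Take $b_t=m+1$ on $S$ and $b_t=m$ elsewhere. Let $e_{kt}=b_t$, $p_{kt}=b_t/h_{kt}^2$, and $v_t=1/b_t$. Then (2) holds and every $u_{kt}=1$.

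Device $0$ spends exactly $E_0$. Device $f$ spends $1$ on sensing, $1$ on computation, and at most $1$ on transmission outside $f$. Within $f$ it spends at most $Q\ell(m+x)+\ell$. Since $\ell+3\le3\ell$, constraint (3) holds.

The clutter and sensing terms total at most $2K\delta T$. Hence

$$\mathrm{OPT}\le(1+2\epsilon)\,\sigma^2T\Big[\frac{1-x}{m^2}+\frac x{(m+1)^2}\Big].\tag{7}$$

*3) No case:* We claim that

$$\mathrm{OPT}\ge(1-\epsilon)^2\sigma^2T\Big[\frac{1-x}{m^2}+\frac{x-\epsilon}{(m+1)(m+x+3/Q)}\Big].\tag{8}$$

The right side is at most $\sigma^2T$, so consider a solution of cost at most $\sigma^2T$. Then $(1-u_{kt})^2\le(m+1)\sigma^2T=\epsilon^2$ for all $k,t$. Thus $v_t>0$, and $w_t=(1-\epsilon)^2/v_t$ satisfies $w_t\le h_{kt}^2p_{kt}$.

The peak constraint of device $0$ gives $w_t\le b_t$. Its energy constraint gives $\sum_tb_t\le N$, so $S=\{t:b_t=m+1\}$ has at most $xT$ elements. The energy constraint of device $f$ gives $\sum_{t\in f}w_t\le E_f$. By the Cauchy–Schwarz inequality,

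$$\sum_{t\in f}\frac1{w_t}\ge\frac{|f|}{m+x+3/Q}.$$

A maximal family of disjoint edges inside $S$ covers all but at most $\epsilon T$ elements of $S$. Therefore

$$\sum_t\frac1{b_tw_t}\ge\frac{T-|S|}{m^2}+\frac{|S|-\epsilon T}{(m+1)(m+x+3/Q)}.$$

The right side decreases in $|S|$, and the channel noise cost equals $(1-\epsilon)^2\sigma^2$ times the left side. Substituting $|S|=xT$ proves (8).

The ratio of the bounds (8) and (7) tends to $\Gamma_m(x)$ as $\epsilon\to0$ and $Q\to\infty$. Given $\rho<\rho_m$, we can thus fix $x,\epsilon,Q$ so that it exceeds $\rho$. The reduction is polynomial, and a $\rho$-approximation would distinguish the two cases. ∎

### C. Proof of Lemma 1

If $x=0$, replace $(b,r)$ by its mean and apply Theorem 1.

Otherwise, let $J_1$ indicate an event of probability $x$ on which $b$ takes its largest values, splitting an atom if needed. Since $b$ is an integer, either $b\ge n+1$ on $\{J_1=1\}$ or $b\le n$ on $\{J_1=0\}$. In both cases, $\mathbb E[b\mid J_1=1]\ge n+1$.

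An indicator $J_0$ of probability $x$ that is independent of $b$ has $\mathbb E[b\mid J_0=1]=n+x$. A suitable random choice between $J_0$ and $J_1$ therefore gives an indicator $J$ of probability $x$ with $\mathbb E[b\mid J=1]=n+1$. It follows that $\mathbb E[b\mid J=0]=n$.

Assign the allowances $\mathbb E[r\mid J=j]$ to the batch size $n+j$. This preserves the means and the linear constraints (2). By Theorem 1 and Jensen's inequality, it does not increase the expected cost. ∎

### D. Proof of Lemma 2

Write $R=R_n=1+g$, $\kappa=n/(n+1)$, and $o=x/(1-x)$. For $n\ge11$, the definition of $\rho_n$ gives

$$\frac{n^2}{4(n+1)^3}\le g\le\frac1{4n}.$$

The inequalities

$$4(n+1)^3\le n^4,\qquad 9(n+1)\Big(1+\frac1{4n}\Big)\le n^2,\qquad (n+2)^2(n+1)^3\le2n^5$$

hold at $n=11$, and in each the ratio of the left side to the right side decreases with $n$. Together with $1-\kappa^3\le3/(n+1)$, they give

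$$\frac1{n^2}\le g,\qquad(1-\kappa^3)^2R\le4g,\qquad\frac{(n+2)^2}{8n^3}\le g\qquad(n\ge11).\tag{9}$$

*1) Construction:* For a pair $a$, write $\langle a\rangle_\theta=(1-\theta)a_0+\theta a_1$. Put

$$y=\frac{nx}{n+1-x},\qquad z=\frac{(n+1)x}{n+x}.$$

The odds of $y<x<z$ are $\kappa o$, $o$, and $o/\kappa$. Also, $\mathbb E[a_j/b_j]=\mathbb E[1/b_j]\,\langle a\rangle_y$.

Let $(\alpha,w)=(\kappa^3,z)$ for $n\ge11$, and $(\alpha,w)=(1/3,x)$ for $n\le10$. Define $I_0=[\alpha y,x]$ and $I_1=[y,w]$, and let

$$C(\theta)=\frac{(1-\theta)^2v_0}{1-x}+\frac{\theta^2v_1}{x},\qquad L(\theta)=(1-\theta)v_0+\frac{\theta v_1}{\kappa}.$$

The two maps are

$$u'_j=\min_{\theta\in I_j}\langle u\rangle_\theta,\qquad v'_1=\min_{I_1}C,\qquad v'_0=\max\Big\{\min_{I_0}C,\ \min_{I_0}L\Big\}.$$

*2) Property (c):* The Cauchy–Schwarz inequality gives $\langle u\rangle_\theta^2\le C(\theta)\,\mathbb E\,q$. Jensen's inequality gives $\langle u\rangle_\theta^2\le\langle u^2\rangle_\theta\le\Lambda nL(\theta)$. Minimizing over the intervals and using $\mathbb E\,q\le\Lambda(n+1)$ proves (c).

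*3) Property (b):* Both intervals contain $x$, which proves the first claim. Put $\zeta=\xi-u\ge0$.

Suppose first that $u_0\ge u_1$. Then $0\le\xi-u'_j\le\langle\zeta\rangle_w$. Let $\lambda$ be the ratio of the odds of $w$ to those of $y$. By the Cauchy–Schwarz inequality,

$$\langle\zeta\rangle_w^2\le\Big[1+\frac{y(1-y)(\lambda-1)^2}{(1-y+\lambda y)^2}\Big]\langle\zeta^2\rangle_y\le\Big[1+\frac{(\lambda-1)^2}{4\lambda}\Big]\langle\zeta^2\rangle_y.$$

For $n\le10$, we have $\lambda=1/\kappa$, and the last fraction is $1/(4n(n+1))\le g$. For $n\ge11$, we have $\lambda=\kappa^{-2}$, and it is at most $1/n^2\le g$.

Now suppose that $\Delta=u_1-u_0\ge0$, and put $\hat\zeta=\langle\zeta\rangle_y$. Then

$$\xi-u'_1=\hat\zeta,\qquad \xi-u'_0=\hat\zeta+(1-\alpha)y\Delta,\qquad \langle\zeta^2\rangle_y=\hat\zeta^2+y(1-y)\Delta^2.$$

Bounding the cross term by $2\hat\zeta X\le g\hat\zeta^2+X^2/g$ gives

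$$\langle(\xi-u')^2\rangle_y\le R\hat\zeta^2+(1-\alpha)^2\,\frac{y(R-y)}g\,y(1-y)\Delta^2.$$

Since $y(R-y)\le R^2/4$, it suffices that $(1-\alpha)^2R\le4g$. This is an equality for $n\le10$, and is part of (9) for $n\ge11$.

*4) Property (a), first case:* We must show $\langle v'\rangle_y\le R\hat v$, where $\hat v=\langle v\rangle_y$. We claim that

$$\min_{[y,x]}C\le\Big[1+\frac{y(1-y)}{4n^2}\Big]\hat v.\tag{10}$$

- If $v_1\le v_0$, then $C(x)=\langle v\rangle_x\le\hat v$.
- If $v$ is a multiple of $(1,s)$ with $1\le s\le1/\kappa$, normalize $v_0=1$. The minimizer of $C$ has odds $o/s$, so it lies in $[y,x]$. The minimum is
$$\frac{s}{(1-x)s+x}=\hat v+\frac{(1-x)y\,(s-1)(1/\kappa-s)}{(1-x)s+x}\le\hat v+\frac{y(1-y)}{4n^2},$$
and $\hat v\ge1$.
- If $v_1\ge v_0/\kappa$, use $C(y)$, which is linear in $v$. It equals $\hat v$ at $v=(1,1/\kappa)$ and equals $y^2/x\le\hat v$ at $v=(0,1)$.

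This proves (10). Both intervals contain $[y,x]$, and $1/(16n^2)\le g$. Thus (a) holds when $v'_0=\min_{I_0}C$.

*5) Property (a), second case:* It remains to find $\theta_0\in I_0$ and $\theta_1\in I_1$ such that

$$H:=(1-y)L(\theta_0)+yC(\theta_1)\le R\hat v.$$

For fixed $\theta_0,\theta_1$, both sides are linear in $v$. On a cone of pairs $v$, it suffices to check the two bounding rays.

At $v=(1,\kappa)$, we have $L\equiv1$. Take $\theta_1=w$. For $n\ge11$, $C(z)=n/(n+x)$, so $H/\hat v=\Gamma_n(x)\le\rho_n$. For $n\le10$, $C(x)=1-x+\kappa x$, so

$$\frac H{\hat v}=1+\frac{\kappa(1-\kappa)o}{(1+o)(1+\kappa^2o)}\le1+\frac{\kappa(1-\kappa)}{(1+\kappa)^2}\le\frac98.$$

The last step is $(3\kappa-1)^2\ge0$. We now cover all pairs $v$.

*The cone $v_1\le\kappa v_0$.* Take $(\theta_0,\theta_1)=(y,w)$. At the other ray $(1,0)$, we have $L(y)=1-y=\hat v$ and $C(w)\le1-x\le\hat v$.

*The cone $v_1\ge\kappa v_0$ for $n\ge11$.* Take $(\theta_0,\theta_1)=(\kappa^3y,z)$. At the other ray $(0,1)$, we have $H/\hat v=\kappa^2(1-y)+z^2/x$. Put $A=(2n+1)/n^2$. Then $\kappa(1-y)\le1-x$ and

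$$\frac{z^2}x=x+x(1-x)\frac{2n+1+x}{(n+x)^2}\le x+Ax(1-x).$$

Since $A\ge2/n$ and $0<A-\frac1{n+1}\le\frac{n+2}{n^2}$, (9) gives

$$\frac H{\hat v}-1\le(1-x)\Big(Ax-\frac1{n+1}\Big)\le\frac{\big(A-\frac1{n+1}\big)^2}{4A}\le\frac{(n+2)^2}{8n^3}\le g.$$

*The cone $\kappa v_0\le v_1\le v_0$ for $n\le10$.* Take $(\theta_0,\theta_1)=(y/3,x)$. At the other ray $(1,1)$, we have $H/\hat v\le1+y(1-y)/3\le13/12$.

*The cone $v_1\ge v_0$ for $n\le10$.* Since $\kappa\ge1/2$,

$$L(y/3)\le\hat v+\tfrac y3(2v_0-v_1)\le(1+y/3)\hat v.$$

Choosing $\theta_0=y/3$ and $\theta_1$ as in (10) gives

$$\frac H{\hat v}\le1+\frac{y(1-y)}3+\frac{y^2(1-y)}4\le1+\frac1{12}+\frac1{27}<\frac98.$$

This completes the proof. ∎

### E. Proof of Theorem 3

One enumerated choice takes $N$ from an optimal solution, and $\mathcal G$ to be its rounds with the smallest batches, with their sizes. For this choice, (R) has value at most OPT. Let $W\le(1+O(\epsilon))\mathrm{OPT}$ be the expected cost after Step 2, allowing for numerical error.

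*1) Transmission:* Apply Lemma 2(c) with $q=h_{kt}^2p_{kt}$ and $\Lambda=h_{kt}^2dP_k$. In either state, $p'_{kt}\le\min\{\bar p_{kt},dP_kb_t\}$.

For $\xi=1/(1+\gamma_k)$, we have $D_k(u)=1-\xi+(1+\gamma_k)(\xi-u)^2$, and $u\le\xi$ by (5). Parts (a) and (b) of Lemma 2 show that the expectation of the first term of (1) grows by a factor of at most $R_{n_t}\le R_m$.

*2) Sensing:* The allowances $e'$ satisfy (2). Put $s_{kt}=\delta\bar u_{kt}^2/\bar e_{kt}$. By the Cauchy–Schwarz inequality, $s_{kt}\le\mathbb E[\delta u_{kt}^2/e_{kt}]$. Since $u'\le\bar u$ and $e'\ge\bar e/2$, the new sensing cost is at most $2s_{kt}$ in either state. Rounds with $x_t=0$ are unchanged.

In a light round, the expected new sensing cost is at most

$$s_{kt}\,\mathbb E[\bar b_t/b_t]=s_{kt}\Big[1+\frac{x_t(1-x_t)}{n_t(n_t+1)}\Big]\le R_ms_{kt}.$$

A heavy round with $x_t>0$ lies outside $\mathcal G$, so $n_t\ge\beta$. By (5), its sensing cost is at most

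$$s_{kt}+\frac{\delta\bar u_{kt}^2}{P_k\beta}\le s_{kt}+\frac{\varphi_k}\beta.$$

Each device has at most $\epsilon^{-2}$ heavy rounds, so the extra terms total at most $\epsilon^{-2}\sum_k\varphi_k/\beta$. If any such term occurs, then $|\mathcal G|=M$, and (5) gives $W\ge M\sum_k\varphi_k/\beta$. The extra terms therefore total at most $\epsilon W$.

Let $F_t(j)$ be the cost of round $t$ in state $j$ after Step 4. We have shown that $\sum_t\mathbb E\,F_t\le(R_m+\epsilon)W$.

*3) Energy correction:* For selected states $j_t$, the sensing energy of device $k$ is at most $A_k(1+Z_k)$, where

$$Z_k=\sum_{t\text{ light for }k}a_{kt}(j_t-x_t),\qquad a_{kt}=\frac{\tau_{kt}\bar e_{kt}}{\bar b_tA_k}.$$

Take $a_{kt}=0$ if $A_k=0$. These coefficients lie in $[0,\epsilon^2]$ and sum to at most $1$.

Step 6 adds at most $S_k(Z_k)_+$ to the cost of device $k$, where $S_k=2\sum_ts_{kt}$ and $\sum_kS_k\le2W$. Since $Z_+\le(\epsilon+Z^2/\epsilon)/2$, the final cost is at most

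$$\Psi(j)=\sum_tF_t(j_t)+\sum_k\frac{S_k}2\Big(\epsilon+\frac{Z_k^2}\epsilon\Big).\tag{11}$$

For independent states with probabilities $x_t$, we have $\mathbb E\,Z_k^2\le\epsilon^2/4$. Hence $\mathbb E\,\Psi\le(R_m+3\epsilon)W$.

*4) Pipage rounding:* Keep the function $\Psi$ fixed. Let $\widetilde\Psi(\pi)$ be its expectation under independent states with probabilities $\pi_t$. This is an explicit multilinear polynomial of degree at most two. Its quadratic coefficients are nonnegative because $a_{kt}\ge0$. It is therefore concave along any line that raises one coordinate and lowers another by the same amount.

Start from $\pi=x$. While two coordinates are fractional, move along their line to the better endpoint in the unit cube. Each move makes a coordinate integral, preserves $\sum_t\pi_t$, and does not increase $\widetilde\Psi$. If one fractional coordinate remains, set it to the better of $0$ and $1$.

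The resulting states satisfy $\Psi(j)\le(R_m+3\epsilon)W$ and $\sum_tj_t\le\lceil\sum_tx_t\rceil$. Since $N$ is an integer, $\sum_tb_t\le N$. Device $k$ thus spends at most $c_kN+A_k+\sum_t\bar p_{kt}\le E_k$, and the solution is feasible.

*5) Running time:* There are $(T\max_tB_t)^{O(M)}$ enumerated choices. Each $V_t$ can be evaluated to any precision by a one-dimensional convex minimization over $\sqrt v$, using (4). Problem (R) minimizes a continuous convex function on a rational polytope. By (5), its values lie between positive numbers of polynomial bit length. The ellipsoid method [12] therefore gives a rational feasible solution of relative accuracy $\epsilon$ in polynomial time.

In Step 2, rational near-minimizers suffice, since the argument uses only their cost, their feasibility, and the bounds (5). All remaining operations are rational. ∎

### F. Proof of Proposition 1

Let $n\ge36$ be a square. Set $K=2n$, $\delta=n^{-1/2}$, $\gamma_k=0$, $E_k=E=3n^2$, and $\sigma^2=\delta E$. Take $h_k=1$ for $k\le n$ and $h_k=2$ otherwise. Let $c_1=\tau_1=1$, and $c_k=\tau_k=1/n$ for $k>1$. With $d=1$, $P_k=nE$, and $B_1=E$, the peak and latency constraints follow from the energy constraints.

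The point $b=e_1=E/3$, $e_k=nE/3$ for $k>1$, $p_k=E/(3h_k^2)$, and $v=3/E$ is feasible. It shows that $\mathrm{OPT}\le18\delta/E$.

*1) First Step A:* Let $p^0$ and $v^0$ be the initial values. Put $u=\sqrt{p^0v^0}>0$ and $E'=E-p^0\ge n$. Every device spends its remaining energy, so $e_1=E'-b$ and $e_k=nE'-b$ for $k>1$. The cost is

$$\frac Ab+\frac{\delta u^2}{E'-b}+\frac{\delta U}{nE'-b},$$

where $A$ and $U$ do not depend on $b$, $U\le5nu^2$, and $A\ge n[(1-u)^2+(1-2u)^2]\ge nu^2/2$.

If $e_1>2$ at the optimum, comparison with $b+1$ gives

$$\frac n{2E'^2}\le\frac{2\delta}{e_1^2}+\frac{5n\delta}{(n-1)^2E'^2}\le\frac{2\delta}{e_1^2}+\frac n{4E'^2}.$$

Thus $e_1\le E'\sqrt{8\delta/n}$. This also holds if $e_1\le2$, because $E'\ge n$. It follows that $b\ge E'/2$ and $e_1/(\delta b)\le\sqrt{32\delta}$.

*2) First Step B:* Each device now has the allowance $p^0$. We claim that the new power satisfies $p_1\le128\sigma^2$. This is immediate if $p^0\le\sigma^2$.

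Otherwise, the choice $v=1/p^0$, $u_1=0$, and $u_k=1$ for $k>1$ costs at most $3/b$. Any choice with $vp^0<1/4$ costs at least $n/(4b)>3/b$. Hence the optimum has $v\ge1/(4p^0)$. By (4), $u_1^2\le32\delta$, and so $p_1=u_1^2/v\le128\delta E=128\sigma^2$.

*3) Later steps:* If device $1$ has positive allowances, Step B yields $u_1>0$. Indeed, the cost can be lowered to first order in $\sqrt v$ at $v=0$, so $v>0$ and (4) applies. The next Step A then exhausts the budget of device $1$, because the cost strictly decreases in $e_1$. The following Step B therefore cannot raise $p_1$.

By induction, $p_1\le128\sigma^2$ at all later iterates. Each of them costs at least

$$\frac1b\min_{v\ge0}\big[(1-\sqrt{p_1v})^2+\sigma^2v\big]=\frac{\sigma^2}{b(\sigma^2+p_1)}\ge\frac1{129E}.$$

Earlier iterates cost no less. The ratio to OPT is thus at least $\sqrt n/2322\ge\sqrt K/3300$. ∎
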